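# Low Rank and Sparse Covariance Decomposition Is Complete for Semidefinite Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** A standard way to recover the factor structure of a covariance matrix is to split it in two with a nuclear norm penalty and an $\ell_1$ penalty. Either penalty alone is handled by one thresholding step. This paper shows that together they express all of semidefinite programming. Every nonempty spectrahedron in the unit cube with description size $N$ is, up to an affine bijection, the set of minimizers for a well conditioned covariance matrix of order $O(\sqrt N\log N)$, at the usual tuning ratio. For factor models with $s$ correlated errors per block, we locate a sharp transition. Recovery always holds below coherence $1/(2s)$, and immediately above this value deciding recovery is as hard as general semidefinite feasibility. Unconditionally, every exact semialgebraic recovery criterion has superpolynomial degree. Finally, the $O(t^{-2})$ bound for accelerated thresholding is tight on a single fixed input, and halving the distance to the unique minimizer can take $2^{2^{cp/\log p}}$ iterations in dimension $p$.

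## 1 Introduction

Factor models and random effects models lead to covariance matrices $\Sigma^*=L^*+S^*$ with $L^*$ of low rank and $S^*$ sparse. The rank counts the factors, and the support of $S^*$ lists the remaining correlations. To recover both from a sample covariance $\Sigma=\Sigma_n$, Luo (2011) proposed the LOREC estimator, which minimizes

$$F(L,S)=\tfrac12|L+S-\Sigma|_F^2+\lambda\|L\|_*+\rho|S|_1 .\tag{1}$$

Its noiseless form is the program of Chandrasekaran et al. (2011) and Candès et al. (2011),

$$\min\ \|L\|_*+\gamma|S|_1\quad\text{subject to}\quad L+S=\Sigma .\tag{2}$$

Luo proved rank and sign recovery under an incoherence condition, and gave a thresholding algorithm with objective error $O(t^{-2})$ after $t$ steps. Related guarantees are in Hsu et al. (2011), Agarwal et al. (2012) and Farnè and Montanari (2020).

For the lasso much more is known. Recovery is characterized by linear inequalities (Fuchs, 2004; Zhao and Yu, 2006), a finite algorithm gives the exact solution (Efron et al., 2004), and iterative thresholding converges linearly. Since (1) does not even have a design matrix, one may hope for a similar theory. We show that the obstacle is semidefinite programming itself.

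1. **Universality.** Every bounded semidefinite feasibility problem is an instance of (1), and of (2), of nearly the same size. The reduction preserves the solution set, the rank up to a shift, and approximate solutions (Theorem 1).
2. **A sharp limit for recovery conditions.** In a block factor model, deciding recovery passes from trivial to complete for semidefinite programming at one exact value of the coherence (Theorem 3). No criterion of polynomial degree is exact beyond that value (Corollary 4).
3. **Limits for algorithms.** The $O(t^{-2})$ bound is tight on a fixed input, the iterates can need doubly exponential time, and no finite sequence of thresholding steps computes the estimator in general (Theorem 5 and Corollary 6).

Earlier hardness results concern nonconvex problems, such as minimum rank factor analysis (Tunçel et al., 2022). Ours concern the convex relaxation. The closest work is Saunderson et al. (2012). They characterized recovery by minimum trace factor analysis through correlation matrices, and showed that coherence below $1/2$ suffices while no larger constant does. We use their theorem for the easy side of our transition.

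Zhou and So (2017) showed that a Lipschitz error bound can fail for the nuclear norm with a suitably chosen design. Liang et al. (2017) proved local linear convergence under a nondegeneracy condition. Exponentially small error bound exponents are known for matrix inequalities (Sturm, 2000), and Tanigawa (2017) found the related high singularity degree in positive semidefinite completion. Universality theorems for special *linear* programs are due to De Loera and Onn (2006), Průša and Werner (2015) and Ding et al. (2022), among others. We borrow from that literature the reduction to equations $u+v=w$. To our knowledge, semidefinite completeness was not known for (1) or (2).

Section 2 sets up the problem and outlines the construction. Section 3 states the structural results, Section 4 treats algorithms, and Section 5 discusses their scope. Proofs are in the supplementary materials at the end.

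**Notations.** We write $|M|_1$, $|M|_\infty$ and $|M|_F$ for the entrywise norms, $\|M\|$ for the spectral norm, $\|M\|_*$ for the nuclear norm, and $\langle A,B\rangle=\operatorname{tr}(A^TB)$. The Euclidean norm of a vector is $|z|$. The positive and negative parts of a symmetric matrix are $M_\pm\succeq0$. The all-ones vector is $\mathbf 1$, and $J_s$ is the $s\times s$ all-ones matrix. Constants $C,c>0$ may change between occurrences.

## 2 Method

The variables in (1) and (2) are symmetric $p\times p$ matrices. Program (2) governs the consistency of LOREC. Suppose that (2) has a unique solution at $\Sigma^*$, that $\Sigma_n\to\Sigma^*$, and that $\rho_n=\gamma\lambda_n\to0$. A minimizer $(\hat L,\hat S)$ of (1) solves (2) with input $\hat L+\hat S$, and $\|\hat L+\hat S-\Sigma_n\|\le\lambda_n$. The value of (2) is a norm of its input, so by compactness $(\hat L,\hat S)$ converges to that unique solution.

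We compare these programs with a general spectrahedron

$$K=\{x\in\mathbb R^m:\ A(x)\succeq0,\ a(x)=0\},\tag{3}$$

where $A$ is an affine map into symmetric $d\times d$ matrices and $a$ is an affine vector-valued map. We take the coefficients to be dyadic rationals in $[-1,1]$. Rational data can be brought to this form by clearing denominators and dividing by a power of two. The *size* $N$ is $d^2+m$ plus the total number of binary digits of the nonzero coefficients.

*Semidefinite feasibility* (SDF) asks whether $K\ne\emptyset$. We call a problem *SDP-complete* if it and SDF reduce to each other by polynomial-time many-one reductions. SDF is not known to lie in NP (see Ramana, 1997). It is at least as hard as comparing numbers given by arithmetic circuits (Tarasov and Vyalyi, 2008).

Since (1) has no design matrix, all of (3) must be stored in the entries of $\Sigma$. We proceed in three steps. First, we store $O(N)$ scalars in $O(\log N)$ matrices of order $O(\sqrt N)$ and impose the linear relations among them in parallel. Second, we express these relations as a positive semidefinite completion problem. Third, we build a sign matrix $W$, depending only on the dimension, that serves as a subgradient for both penalties. Its leading eigenspace enforces positive semidefiniteness. Its signs enforce the prescribed entries through pairs of opposite inequalities.

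## 3 Theoretical Results

### 3.1 Results for General Matrix Structures

**Theorem 1.** *Fix $\eta\in(0,1)$. Let $K\subseteq[-1,1]^m$ be given by (3) with size $N$; it may be empty. In time $N(\log N)^{O(1)}$ one can compute*

- *integers $p=O(\sqrt N\log N)$, $n\le p^C$ and $r_0$, and a rational number $v$;*
- *a symmetric $p\times p$ matrix $\Sigma$ with $O(\log p)$-bit entries and $\|\Sigma-I\|\le1/2$;*
- *a map $\pi$ that reads $m$ entries of $L$ and multiplies them by a common constant,*

*such that the following hold for (1) with $\lambda=\sqrt{p/n}$ and $\rho=\sqrt{1/n}$.*

1. *$\min F\ge v$, with equality if and only if $K\neq\emptyset$.*
2. *If $K\ne\emptyset$, then $(\hat L,\hat S)\mapsto\pi(\hat L)$ is an affine bijection from the set of minimizers onto $K$. Every minimizer has $\hat L\succeq0$, $\|\hat S-I\|\le1/2$, at most $\eta p$ nonzero entries in each row of $\hat S$, and*
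$$\operatorname{rank}\hat L=r_0+\operatorname{rank}A(\pi(\hat L))\le\eta p .$$
3. *If $F(L,S)\le v+\delta$ with $0\le\delta\le1$, then $x=\pi(L)$ satisfies $A(x)\succeq-p^C\delta^{1/4}I$ and $|a(x)|_\infty\le p^C\delta^{1/4}$.*

*The same conclusions hold for (2) with $\gamma=p^{-1/2}$, for another input matrix and value. The constants depend only on $\eta$.*

The ratio $\rho/\lambda=p^{-1/2}$ is the choice of Candès et al. (2011), and both fitted components are covariance matrices. The order $p$ is optimal up to logarithms, since there are $2^{\Omega(N)}$ one-point sets $K\subset\mathbb R$ of size at most $N$.

**Corollary 2.** *The following problems are SDP-complete.*

1. *Decide whether the minimum of (1), or of (2), is at most a given rational number. This holds even when $\|\Sigma-I\|\le1/2$ and the tuning ratio is $p^{-1/2}$.*
2. *Decide whether a partially specified rational symmetric matrix has a positive semidefinite completion.*

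The second statement comes from the intermediate step of the proof. The exact complexity of completion is an old question (Laurent, 2000). The corollary shows that it is the same question as the exact complexity of semidefinite programming.

### 3.2 Results for Factor Models

We next ask when the convex program returns the true structure. Consider the model

$$L^*=BB^T\otimes J_s,\qquad S^*=I_{p_0}\otimes(I_s+J_s),\qquad \Sigma^*=L^*+S^*,\tag{4}$$

where $B\in\mathbb R^{p_0\times r}$ has full column rank, $p_0\ge2$ and $p=p_0s$. The variables form groups of size $s$, with common loadings and compound symmetric errors. The case $s=1$ is the strict factor model.

Let $\operatorname{coh}(L)$ be the largest diagonal entry of the projector onto the column space of $L$. It is at least $\operatorname{rank}(L)/p$. Say that the model is *recovered at $\gamma$* if $(L^*,S^*)$ is the unique solution of (2) with input $\Sigma^*$. Put

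$$\Gamma=\{\gamma:\ 1-1/p_0<\gamma s<1\}.$$

**Theorem 3.**

1. *If $s\operatorname{coh}(L^*)<1/2$, then (4) is recovered at every $\gamma\in\Gamma$.*
2. *Fix a rational $\eta\in(0,1/6]$. Given $s\ge1$ and an instance of SDF, one can compute a rational $B$, in time polynomial in $s$ and the instance size, with*
$$s\operatorname{coh}(L^*)\le\tfrac12+\eta,\qquad \operatorname{coh}(L^*)\le 2r/p,$$
*and with the following properties.*
   - *$L^*$ is the only matrix of rank at most $r$ that agrees with $\Sigma^*$ outside the diagonal blocks.*
   - *If the instance is feasible, the model is recovered at every $\gamma\in\Gamma$.*
   - *If it is infeasible, the model is recovered at no $\gamma>0$. For $\gamma\in\Gamma$, program (2) then has a unique solution, and $\operatorname{rank}\hat L>r$.*

*For every fixed $s$, deciding whether (4) is recovered at some $\gamma$, given that $s\operatorname{coh}(L^*)\le1/2+\eta$, is SDP-complete.*

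Part 1 follows quickly from Saunderson et al. (2012); the new statement is part 2. Its models are identifiable given the blocks, and their coherence is within a factor two of the smallest possible. For general sparsity patterns, Hsu et al. (2011) guarantee recovery when $s\operatorname{coh}(L^*)$ is below a small absolute constant. Thus relaxing their condition by a constant factor already makes recovery as hard to decide as SDF.

By Section 2, the theorem also applies to the consistency of LOREC with $\rho_n/\lambda_n=\gamma\in\Gamma$. The proof shows as well that it is SDP-complete to decide whether a subspace lies in the kernel of a correlation matrix. Saunderson et al. (2012) showed this to be equivalent to ellipsoid fitting.

The next consequence needs no complexity assumption.

**Corollary 4.** *Fix $s$ and $\eta>0$. For every $m\ge2$ there are $p_0=O(m^2\log^2m)$ and $r$ with the following property. Suppose that a finite Boolean combination of polynomial inequalities in $B\in\mathbb R^{p_0\times r}$ decides whether (4) is recovered at some $\gamma$, for all $B$ with $s\operatorname{coh}(L^*)\le1/2+\eta$. Then one of the polynomials has degree at least $2^m$.*

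An irrepresentable condition solves a linear system of polynomial size and then bounds entries or eigenvalues of the solution. Cramer's rule and principal minors express such a condition by polynomials of polynomial degree. Hence no condition of that form is both necessary and sufficient.

## 4 Algorithm and Complexity

Theorem 1 transfers running times. Suppose that (1) can be solved to accuracy $\delta$ in time $p^\alpha(\log(p/\delta))^{O(1)}$, with $\alpha\ge2$. Then a $\delta$-feasible point of any nonempty $K\subseteq[-1,1]^m$ can be found in time $N^{\alpha/2}(\log(N/\delta))^{O(1)}$. For example, a LOREC solver using polylogarithmically many cubic-time eigendecompositions would solve all these semidefinite programs in about $N^{3/2}$ operations.

For thresholding algorithms we obtain unconditional lower bounds. Write $X=(L,S)$, with the Frobenius norm on pairs. Let $T$ be the proximal gradient map for (1) with fixed step $1/l$, where $l\ge2$. It takes a gradient step and then soft-thresholds the eigenvalues of $L$ and the entries of $S$. Consider

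$$X_t=T\big(X_{t-1}+\beta_t(X_{t-1}-X_{t-2})\big),\qquad X_{-1}=X_0,\quad \beta_t\in[0,1].\tag{5}$$

The weights may be chosen adaptively. This covers plain thresholding, restarted acceleration, and the algorithm of Luo (2011), whose guarantee is

$$F(X_t)-F(\hat X)\le 8|X_0-\hat X|_F^2/(t+1)^2 .$$

**Theorem 5.** *For every $m\ge2$ there is an instance of (1) as in Theorem 1, with $p=O(m\log m)$ and a unique minimizer $\hat X$, such that the following hold.*

1. *From some $X_0\neq\hat X$, every iteration (5) needs at least $p^{-C}2^{2^{m-1}}$ steps to halve its distance to $\hat X$.*
2. *There is $c_m>0$ such that, for each sufficiently large $t$, some $X_0$ with $c_mt^{-2/(2^m-2)}\le|X_0-\hat X|_F\le1$ gives, for every iteration (5),*
$$|X_t-\hat X|_F\ge\tfrac12|X_0-\hat X|_F,\qquad F(X_t)-F(\hat X)\ge c_m\frac{|X_0-\hat X|_F^2}{t^2}.$$
3. *For each $\theta\in(0,1]$, some input within Frobenius distance $p^C\theta^{2^m}$ of $\Sigma$ has a minimizer at distance at least $p^{-C}\theta$ from $\hat X$.*

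In part 2 the dimension and the input stay fixed as $t$ grows. Part 3 shows that uniqueness does not imply stability with any dimension-free Hölder exponent.

**Corollary 6.** *There is a rational instance of (1) whose unique minimizer cannot be obtained from rational numbers by finitely many arithmetic operations, comparisons, and computations of eigenvalues and spectral projectors of symmetric matrices.*

## 5 Discussion

Recovery theorems for low rank and sparse covariance matrices give sufficient conditions, and the general convergence guarantee for thresholding is sublinear. Our results show that both features come from the estimator itself.

These are worst-case results. They are compatible with fast convergence on typical data and with recovery for random loadings well above the coherence threshold. The starting points in Theorem 5 are chosen adversarially, and we make no claim about the default initialization. Theorem 3 concerns exact recovery, and the spurious eigenvalues in its negative instances can be very small.

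Two questions remain. One is the location of the transition for arbitrary sparsity patterns, which we determine only up to a constant factor. The other is whether sampling noise makes (1) polynomially well conditioned with high probability.

## Supplementary Materials: Proofs

### A.1 From a spectrahedron to a contraction

**Lemma 7.** *From (3) one can compute, in time $N(\log N)^{O(1)}$, integers $\sqrt N\le k\le h=O(\sqrt N\log N)$, a power of two $\varepsilon\in[N^{-C},1]$, and a system*

$$(PZQ^T)_{ij}=y_{ij},\qquad (i,j)\in\mathcal O,\tag{6}$$

*in an unknown $Z\in\mathbb R^{k\times k}$. Here $y_{ij}\in\{0,\varepsilon,1\}$ and $P,Q\in\{0,\pm1\}^{h\times k}$. In both $P$ and $Q$, the first $k$ rows form the identity and every row has between one and three nonzero entries.*

*There is an affine map $x\mapsto Z(x)$, with $m$ designated entries equal to $\varepsilon x_1,\dots,\varepsilon x_m$, such that:*

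*(a) The solutions of (6) are exactly the matrices $Z(x)$ with $a(x)=0$.*

*(b) $Z(x)=\operatorname{diag}(I_d-\varepsilon A(x),\tilde Z(x))$. For $x\in[-1,1]^m$, both $\varepsilon A(x)$ and $\tilde Z(x)$ have norm at most $1/2$.*

*(c) If $Z$ satisfies each equation of (6) within $\delta$, and $x$ is read from its designated entries, then $|Z-Z(x)|_\infty+|a(x)|_\infty\le N^C\delta$.*

*Proof.* **Scalar equations.** Compute each entry of $A(x)$ and each nontrivial entry of $a(x)$ from the inputs $0,1,x_1,\dots,x_m$. Multiply by a dyadic coefficient using Horner's rule, with at most one addition and one halving per digit. Starting from $0$, add or subtract the products.

Each operation defines a new variable by an equation $u+v=w$; a halving is $u+u=w$. There are $O(N)$ equations. Apart from the inputs, each variable is an operand at most once. On the cube, all variables have absolute value at most $m+1\le N$.

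**Layout.** Take a power of two $q=O(\sqrt N)$ with $q\ge2d$ and $q^2\ge CN$. Label the cells of a $q\times q$ matrix $Z_1$ by variables:

- the leading $d\times d$ corner gets the entries of $A(x)$;
- each equation gets three vertically consecutive cells, labelled $u,v,w$;
- each input gets a cell of its own, and those of the $x_j$ are the designated entries;
- all other cells are labelled $0$.

Let $\varepsilon$ be the largest power of two not exceeding $1/(2qN)$. We will force each cell to hold $\varepsilon$ times the value of its label.

Let $Z$ have $q\times q$ diagonal blocks $Z_0,Z_1,\dots$, and prescribe its other entries to be zero. A *test* prescribes selected entries of a sum $\sum_b\pm\Pi_bZ_b\Pi_b'^T$ over at most three distinct blocks, where $\Pi_b,\Pi_b'$ are permutation matrices. A test has the form (6): append to $P$ one block row containing the $\pm\Pi_b$, and to $Q$ one containing the $\Pi'_b$. Individual entries of $Z$ are prescribed through the identity rows.

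**Equal labels.** Let $\sigma$ be a permutation of the cells whose cycles are the label classes. Index the cells by $\{0,1\}^\ell$, with $\ell=2\log_2q$. The routing theorem of Beneš (1964) and Waksman (1968) writes any permutation of $\{0,1\}^\ell$ as $\sigma_1\cdots\sigma_{2\ell-1}$. Each $\sigma_b$ exchanges some pairs of points that differ only in one specified bit, and fixes all other points. The factorization is computable in $O(\ell2^\ell)$ steps.

Flipping a specified bit permutes either the rows or the columns. Thus the equations $Z_{b+1}(c)=Z_b(\sigma_b(c))$, over all cells $c$, take two tests: one for the fixed cells and one for the exchanged cells. Impose them for $1\le b<2\ell$, and impose $Z_{2\ell}=Z_1$. These equations determine the intermediate blocks from $Z_1$, and say exactly that $Z_1$ is constant on label classes.

**Arithmetic.** Introduce two further blocks $Z',Z''$ and impose $Z'=Z''=Z_1$. Let $\Pi$ shift rows cyclically upward. One test on $Z_1+\Pi Z'-\Pi^2Z''$ imposes all equations $u+v=w$. Prescribe the cells of the inputs $0$ and $1$ to be $0$ and $\varepsilon$. Prescribe $Z_0+Z_1=I_d$ on the corner and $Z_0=0$ elsewhere.

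The equations so far determine $Z=Z(x)$ from an arbitrary $x$. Finally, for each computed entry of $a(x)$, prescribe one cell with that label to be zero. This proves (a). There are $O(\ell)$ blocks and tests, which gives the bound on $h$. On the cube, every block other than $Z_0$ has entries at most $1/(2q)$ in absolute value, which proves (b).

For (c), the entries outside the diagonal blocks change each test by $O(\delta)$. Following the cycles of $\sigma$ shows that cells with the same label differ by $O(q^2\ell\delta)$. The error in a new variable is at most the sum of the errors in its operands, plus $O(q^2\ell\delta)$. Non-input variables are operands at most once, so the accumulated error is $O(Nq^2\ell\delta)$. The other blocks inherit a polynomial bound from $Z_1$, and $1/\varepsilon\le N^C$. ∎

Assume from now on that $K\subseteq[-1,1]^m$. By (a) and (b), the solutions of (6) with $\|Z\|\le1$ are exactly the matrices $Z(x)$ with $x\in K$.

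### A.2 From a contraction to a completion problem

Define

$$Y(Z)=\begin{pmatrix}P&0\\0&Q\end{pmatrix}\begin{pmatrix}I&Z\\Z^T&I\end{pmatrix}\begin{pmatrix}P&0\\0&Q\end{pmatrix}^T=\begin{pmatrix}PP^T&PZQ^T\\QZ^TP^T&QQ^T\end{pmatrix},$$

and write $Y(x)=Y(Z(x))$. Form a partial symmetric matrix by prescribing both diagonal blocks, together with the entries (6) of the off-diagonal block.

**Lemma 8.** *Let $Y\succeq0$ match the prescribed entries within $\delta$, and let $Z$ be the leading $k\times k$ corner of its upper right block. Then*

$$\|Z\|\le1+k\delta,\qquad |Y-Y(Z)|_\infty\le C(\delta+\sqrt\delta).$$

*The exact positive semidefinite completions are the matrices $Y(x)$ with $x\in K$. They satisfy $\operatorname{rank}Y(x)=2k-d+\operatorname{rank}A(x)$.*

*Proof.* Write $Y$ as the Gram matrix of $g_1,\dots,g_h,g_1',\dots,g_h'$. The Gram matrices of $g_1,\dots,g_k$ and of $g_1',\dots,g_k'$ have norm at most $1+k\delta$. This bounds $\|Z\|$.

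The squared length of $g_i-\sum_{b\le k}P_{ib}g_b$ is a signed sum of at most 16 prescribed entries, and this sum vanishes for exact data. It is therefore at most $16\delta$. The same holds for $g'_j$ and $Q$. All the $g_i,g_j'$ have length at most $\sqrt{3+\delta}$, so taking inner products gives the second bound.

For $\delta=0$ we obtain $Y=Y(Z)$ with $Z$ a contraction solving (6). Conversely, each such $Z$ gives a completion. The middle factor of $Y(Z)$ has eigenvalues $1\pm\sigma_i$, where the $\sigma_i$ are the singular values of $Z$. By Lemma 7(b), its kernel has dimension $\dim\ker A(x)$. Since $P$ and $Q$ have full column rank, the rank formula follows. ∎

We have $\|P\|^2,\|Q\|^2\le3h$. Hence, for $x\in[-1,1]^m$ and $\delta\ge0$,

$$\|Y(x)\|<8h,\qquad\text{and}\qquad A(x)\succeq-\delta I\ \Longrightarrow\ Y(x)\succeq-3h\delta I.\tag{7}$$

### A.3 Proof of Theorem 1

Pad the partial matrix with prescribed zeros to order $\nu=4^j$, where $2h\le\nu<8h$. We now write $y_{ii'}$ for all its prescribed entries. We work with $\rho=1$ and rescale at the end.

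**The sign matrix.** The matrix $H=(2I_4-J_4)^{\otimes j}$ is symmetric, has entries $\pm1$ and unit diagonal, and satisfies $H^2=\nu I$. Let $b\ge2/\eta$ be a multiple of 8. Put

$$G=J_{b/8}\otimes\begin{pmatrix}1&-1\\-1&1\end{pmatrix}\otimes(2I_4-J_4),\qquad G'=J_b-2\Pi,$$

where $\Pi$ is a symmetric permutation matrix with zero diagonal. Then $G\mathbf 1=0$, $\|G\|=b/2$ and $G'\mathbf 1=(b-2)\mathbf 1$. Define

$$W_1=\begin{pmatrix}0&H\\H&0\end{pmatrix}\otimes J_b+\begin{pmatrix}H-I&0\\0&H-I\end{pmatrix}\otimes G+I_{2\nu}\otimes G'.$$

This symmetric matrix has entries $\pm1$ and unit diagonal. For $i,i'\le\nu$, its $b\times b$ block $(i,i')$ contains both signs at positions off the main diagonal.

On $\mathbb R^{2\nu}\otimes\mathbf 1$, the eigenvalues of $W_1$ are $\pm b\sqrt\nu+b-2$. On the orthogonal complement its norm is at most $(\sqrt\nu+1)b/2+2$. Set

$$\lambda=b\sqrt\nu+b-2,\qquad p=\lambda^2\ge b^2\nu,\qquad W=\operatorname{diag}(W_1,I_{p-2b\nu}).$$

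The eigenspace of $W$ for $\lambda$ is the column space of

$$V=\begin{pmatrix}I\\H/\sqrt\nu\end{pmatrix}\otimes\mathbf 1,$$

padded with zero rows. All other eigenvalues have absolute value at most $\lambda-1$. If $E$ is the projector onto this eigenspace, then $\lambda I+W\succeq I$ and $\lambda I-W\succeq I-E$. Therefore

$$\lambda\|L\|_*-\langle W,L\rangle\ \ge\ \operatorname{tr}L_-+\operatorname{tr}\big((I-E)L_+\big).\tag{8}$$

The left side vanishes exactly when $L=VYV^T$ with $Y\succeq0$. For $i,i'\le\nu$, the block $(i,i')$ of $VYV^T$ is $Y_{ii'}J_b$. Also $|VYV^T|_\infty\le\|Y\|$, since the rows of $V$ have length at most one.

**The input.** Let $M_0$ equal $y_{ii'}J_b$ on each prescribed block $(i,i')$, and $4\nu W$ at all other positions. Let $\tau$ be the power of two in $[16\nu p,32\nu p)$. Put

$$M=M_0+\tau I,\qquad \Sigma=M+W,\qquad v=\tfrac12|W|_F^2+\langle W,M\rangle .$$

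Expanding the square gives

$$F(L,S)-v=\tfrac12|L+S-M|_F^2+\big(\lambda\|L\|_*-\langle W,L\rangle\big)+\big(|S|_1-\langle W,S\rangle\big).\tag{9}$$

All three terms are nonnegative.

**Parts 1 and 2.** For $x\in[-1,1]^m$ with $a(x)=0$, set

$$L(x)=VY(x)V^T,\qquad S(x)=M-L(x).$$

On the prescribed blocks, $S(x)$ agrees with $\tau I$. Elsewhere it has the sign of $W$, because $|L(x)|_\infty<4\nu$ by (7), and $L(x)$ vanishes where $W$ does. The first and third terms of (9) therefore vanish, and

$$F(L(x),S(x))-v=2\lambda\operatorname{tr}L(x)_- .\tag{10}$$

This is zero for $x\in K$.

Conversely, suppose that $F(L,S)=v$. Then $S=M-L$ and $L=VYV^T$ with $Y\succeq0$. Off the main diagonal, all entries of $S$ in a prescribed block equal $y_{ii'}-Y_{ii'}$. Since $W$ takes both signs there, the third term of (9) forces $Y_{ii'}=y_{ii'}$. Lemma 8 gives $Y=Y(x)$ for some $x\in K$.

The minimum of $F$ is attained, so part 1 follows. Let $\pi$ read from $L$ one copy of each designated entry and divide it by $\varepsilon$. Then $\pi(L(x))=x$, which gives the bijection. The rank formula holds with $r_0=2k-d$, and the rank is at most $\nu\le p/b^2$. Each row of $S(x)$ has at most $2b\nu\le\eta p$ nonzero entries. Both $S(x)-\tau I$ and $\Sigma-\tau I$ have entries bounded by $8\nu$, and hence norm at most $\tau/2$.

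**Part 3.** Suppose that $F(L,S)\le v+\delta$ with $\delta\le\tau^2$. Then $\|L\|\le F(L,S)\le p^C$. By (8) and (9),

$$|L-EL_+E|_F\le\operatorname{tr}L_-+2|(I-E)L_+|_F\le\delta+2\sqrt{\delta\|L\|}\le p^C\sqrt\delta .$$

Write $EL_+E=VYV^T$ with $Y\succeq0$. Equation (9) also gives $|L+S-M|_F\le\sqrt{2\delta}$, and $W_{uw}S_{uw}\ge-\delta$ at every position. Using one position of each sign in a prescribed block, we obtain $|Y_{ii'}-y_{ii'}|\le p^C\sqrt\delta$.

By Lemmas 8 and 7(c), the vector $x'$ read from $Y$ satisfies

$$\|Z(x')\|\le1+p^C\delta^{1/4},\qquad |a(x')|_\infty\le p^C\delta^{1/4}.$$

Lemma 7(b) then gives $A(x')\succeq-p^C\delta^{1/4}I$. Since $|\pi(L)-x'|_\infty\le p^C\sqrt\delta$, the same bounds hold at $\pi(L)$.

**Rescaling.** Divide $\Sigma,L,S,\lambda,\rho$ by $\tau$, divide $v$ by $\tau^2$, and adjust $\pi$. This gives the theorem with $n=\tau^2$. For (2), use the input $M/\tau$. On its feasible set, its objective equals $F/\lambda$ up to an additive constant, so the same argument applies. ∎

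### A.4 Proof of Corollary 2

Both problems are instances of SDF, by the standard semidefinite representations of the norms. By Theorem 1 and Lemma 8, it remains to reduce SDF to the case $K\subseteq[-1,1]^m$.

A feasible instance of size $N$ has a solution with $|x|_\infty\le2^{2^e}$, where $e$ is a fixed polynomial in $N$ (Porkolab and Khachiyan, 1997). Introduce variables $z_0,\dots,z_e$ with

$$\tfrac12\le z_0\le1,\qquad z_i^2\le z_{i+1}\le1 .$$

These are linear matrix inequalities. Multiply the constant terms of $A$ and $a$ by $z_e$, and require $|x_j|\le1$ for all $j$.

Any solution of the new system has $z_e>0$, so $x/z_e$ solves the original one. Conversely, take $z_i=2^{-2^i}$ and multiply a solution with $|x|_\infty\le2^{2^e}$ by $z_e$. ∎

### A.5 Proofs of Theorem 3 and Corollary 4

Following Saunderson et al. (2012), call $L_0\succeq0$ *realizable* if $RL_0=0$ for some correlation matrix $R$. They proved that $\operatorname{coh}(L_0)<1/2$ implies realizability. The next lemma carries their duality argument over to (2).

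**Lemma 9.** *Let $L_0\succeq0$ have order $p_0\ge2$, and let $D_0$ be positive diagonal. Put $L^\circ=L_0\otimes J_s$ and $S^\circ=D_0\otimes J_s+I$, and consider (2) with input $L^\circ+S^\circ$.*

*(a) If $L_0$ is realizable, then $(L^\circ,S^\circ)$ is the unique solution for every $\gamma\in\Gamma$.*

*(b) If $(L^\circ,S^\circ)$ is the unique solution for some $\gamma>0$, then $L_0$ is realizable.*

*Proof.* (a) Let $W=(I-(1-\gamma s)R)\otimes J_s/s$. Since $\|R\|\le p_0$, we have $0\preceq W\preceq I$, and the eigenspace for 1 is $\ker R\otimes\mathbf 1$. The entries of $W$ equal $\gamma$ on the diagonal blocks and have absolute value less than $\gamma$ elsewhere. On the feasible set, the objective is a constant plus

$$\big(\|L\|_*-\langle W,L\rangle\big)+\big(\gamma|S|_1-\langle W,S\rangle\big).$$

Both terms are nonnegative and vanish at $(L^\circ,S^\circ)$. Thus any solution has $S$ block diagonal and $L=L_1\otimes J_s$ with $RL_1=0$. Then $L_1-L_0$ is diagonal and is annihilated by $R$. As $R$ has unit diagonal, $L_1=L_0$.

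(b) The optimality conditions give a symmetric $W$ with $\|W\|\le1$ and $WL^\circ=L^\circ$, equal to $\gamma$ on the diagonal blocks. Put $U=I\otimes\mathbf 1/\sqrt s$ and $\bar W=U^TWU$. Then $\bar W\preceq I$, $\bar WL_0=L_0$ and $\bar W_{ii}=\gamma s$. In particular $\gamma s\le1$.

If $\gamma s=1$, moving $D_0\otimes J_s$ from $S^\circ$ to $L^\circ$ preserves the objective, contrary to uniqueness. So $\gamma s<1$, and $R=(I-\bar W)/(1-\gamma s)$ is the required correlation matrix. ∎

Since $s\operatorname{coh}(L^*)=\operatorname{coh}(BB^T)$, part 1 of Theorem 3 follows. The lemma also shows that recovery is an instance of SDF. We turn to part 2.

**A system of lower bounds.** By Sections A.1 and A.4, the given instance is feasible exactly when a system (6) has a solution with $\|Z\|\le1$. Equivalently, there are orthonormal vectors $e_1,\dots,e_k$ and orthonormal vectors $f_1,\dots,f_k$ in a Euclidean space such that

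$$\langle\phi_i,\psi_j\rangle=y_{ij}\ \text{ for }(i,j)\in\mathcal O,\qquad \phi_i=\sum_bP_{ib}e_b,\quad \psi_j=\sum_bQ_{jb}f_b .$$

Add a unit vector $g$ orthogonal to all of these.

Two unit vectors $z,z'$ are orthogonal exactly when $|3z\pm4z'|\ge5$ for both signs. Given all the orthogonality relations, $\langle\phi_i,\psi_j\rangle=y_{ij}$ holds exactly when, for both signs,

$$|\phi_i\pm\psi_j|^2\ge c_\pm:=|P_{i\cdot}|^2+|Q_{j\cdot}|^2\pm2y_{ij}.$$

Here $c_\pm\ge0$, because $|y_{ij}|\le1$. This inequality is equivalent to

$$|2(\phi_i\pm\psi_j)+(c_\pm-1)g|\ge c_\pm+1 .$$

Thus feasibility is equivalent to the existence of $u=2k+1$ unit vectors $z_1,\dots,z_u$ with

$$\Big|\sum_bw_{ib}z_b\Big|\ge\kappa_i,\qquad i=1,\dots,r.\tag{11}$$

The rows of the rational matrix $w$ are nonzero, $\kappa_i\ge1$, and $u\le r=O(h^2)$. Both $w$ and $\kappa$ are affine functions of the $y_{ij}$.

**The loadings.** Let $\Lambda=\operatorname{diag}(\kappa_i)$ and $\delta=\eta/(1+|w|_1)$; any smaller positive $\delta$ also works. Set

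$$B=\begin{pmatrix}\delta w^T\\(1-\delta)\Lambda\\-\Lambda\end{pmatrix},\qquad p_0=u+2r\le3r.\tag{12}$$

Correlation matrices are Gram matrices of unit vectors. Hence $BB^T$ is realizable exactly when there are unit vectors $z_b,z_i',z_i''$ with

$$z_i''-(1-\delta)z_i'=\frac{\delta}{\kappa_i}\sum_bw_{ib}z_b,\qquad i=1,\dots,r .$$

In dimension at least two, the left side ranges over all vectors with length in $[\delta,2-\delta]$. The right side always has length at most 1. So realizability is equivalent to (11).

The rows of $B\Lambda^{-1}$ have length at most 1, and the Gram matrix of its columns dominates $(1+(1-\delta)^2)I$. Therefore

$$s\operatorname{coh}(L^*)\le\frac1{1+(1-\delta)^2}\le\frac12+\eta .$$

Since $r/p\ge1/(3s)$ and $\eta\le1/6$, we also have $\operatorname{coh}(L^*)\le2r/p$. Rescale $B$ by a rational factor so that $L_0=BB^T$ has trace less than 1.

**Identifiability.** We verify the row deletion property of Anderson and Rubin (1956): after any row of $B$ is deleted, two disjoint nonsingular $r\times r$ submatrices remain. If the deleted row is in the top block of (12), use the two lower blocks. If it is row $i$ of a lower block, replace it by a top row $b$ with $w_{ib}\ne0$.

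Let $L$ agree with $L^*$ outside the diagonal blocks, and fix an entry in one of these blocks. Delete the corresponding row of $B$. Choose one variable from each group indexed by the two submatrices, using the first set as rows and the second as columns. This gives a nonsingular $r\times r$ submatrix of $L^*$ that avoids the diagonal blocks.

Border it with the row and column of the fixed entry. The resulting minor of $L$ is a nonzero multiple of that entry of $L-L^*$. Thus $\operatorname{rank}L\le r$ forces $L=L^*$.

**The two cases.** Lemma 9 proves the assertions about recovery. It remains to find the solution for $\gamma\in\Gamma$ when $L_0$ is not realizable. The dual programs

$$\min\{\langle R,L_0\rangle: R\succeq0,\ R_{ii}=1\},\qquad\max\{\operatorname{tr}D: D\text{ diagonal},\ D\preceq L_0\}$$

are both strictly feasible. They have optimizers with $RL_1=0$, where $L_1=L_0-D\succeq0$. Since $\operatorname{tr}L_1\le\operatorname{tr}L_0<1$, we have $D_{ii}>-1$.

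Lemma 9(a), applied to $L_1$ and $I+D$, shows that (2) has a unique solution, with $\hat L=L_1\otimes J_s$. The matrix $L_1$ is realizable and $L_0$ is not, so $\hat L\ne L^*$. Identifiability gives $\operatorname{rank}\hat L>r$. ∎

**Proof of Corollary 4.** Apply Lemma 7 to the constraints

$$\begin{pmatrix}1&x_j\\x_j&x_{j+1}\end{pmatrix}\succeq0,\qquad j=1,\dots,m,\tag{13}$$

together with $x_{m+1}\le1$. The size is $O(m^2)$. Add to (6) two prescriptions on designated entries, expressing $x_1=\alpha$ and $x_{m+1}=\beta$ for $(\alpha,\beta)\in(0,1)^2$. This system has a contraction solution exactly when $\beta\ge\alpha^{2^m}$.

Choose one $\delta$ that works on the whole square. Then (12) gives a matrix $B(\alpha,\beta)$ that is affine in $(\alpha,\beta)$, has $O(m^2\log^2m)$ rows, and meets the coherence bound. By Lemma 9, its model is recovered exactly when $\beta\ge\alpha^{2^m}$.

Restrict the polynomials of the criterion to this plane, and discard those that vanish identically. At each point of the curve $\beta=\alpha^{2^m}$, one of the remaining polynomials must vanish. Otherwise the answer would be constant near that point. Some nonzero polynomial therefore vanishes at infinitely many points of the curve, and is divisible by $\beta-\alpha^{2^m}$. ∎

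### A.6 Proofs of Theorem 5 and Corollary 6

Apply Theorem 1, with $\eta=1/2$, to (13) with $x_{m+1}$ replaced by 0. This is a squaring chain of the kind used by Sturm (2000). Here $K=\{0\}$, so the minimizer $\hat X$ is unique, and $p=O(m\log m)$.

For $\theta\in(0,1]$, put $x_j=\theta^{2^{j-1}}$ and $X(\theta)=(L(x),S(x))$. Then $A(x)\succeq-\theta^{2^m}I$. Equations (7) and (10), together with $\pi(L(x))=x$, give

$$F(X(\theta))-F(\hat X)\le p^C\theta^{2^m},\qquad |S(x)-\hat S|_F=|L(x)-\hat L|_F\ge p^{-C}\theta .\tag{14}$$

The gradient of the quadratic term in (1) is 2-Lipschitz. By Lemma 2.3 of Beck and Teboulle (2009), all pairs $X,X'$ satisfy

$$F(T(X'))+\tfrac l2|T(X')-X|_F^2\le F(X)+\tfrac l2|X'-X|_F^2 .$$

Take $X=X_{t-1}$ and let $X'$ be the extrapolated point in (5). As in Chambolle and Dossal (2015), this shows that $F(X_t)+\frac l2|X_t-X_{t-1}|_F^2$ is nonincreasing. Since $l\ge2$, summing the step lengths gives

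$$|X_t-X_0|_F\le t\sqrt{F(X_0)-F(\hat X)} .\tag{15}$$

Part 1 follows from (14) and (15) with $X_0=X(1/2)$.

For part 2, define

$$\varphi(R)=\min\{F(X)-F(\hat X):\ |X-\hat X|_F=R\},\qquad R>0 .$$

This function is positive by uniqueness, nondecreasing by convexity, and semialgebraic. A positive semialgebraic function has the form $(c+o(1))R^\omega$ as $R\downarrow0$, with $c>0$ and $\omega$ rational (Bochnak et al., 1998). By (14), $\omega\ge2^m$.

Let $R_t=c't^{-2/(\omega-2)}$, with $c'>0$ small enough that $t\sqrt{\varphi(R_t)}\le R_t/2$ for large $t$. Start at a point attaining $\varphi(R_t)$. By (15), $|X_t-\hat X|_F\ge R_t/2$. Hence

$$F(X_t)-F(\hat X)\ge\varphi(R_t/2)\ge c''R_t^\omega=c''c'^{\,\omega-2}\,R_t^2/t^2 .$$

Since $R_t\ge c't^{-2/(2^m-2)}$, part 2 follows.

For part 3, add $L(x)_-$ to both $\Sigma$ and $M$. By (10) and (14), this perturbation has Frobenius norm at most $p^C\theta^{2^m}$. For the new input, all three terms of (9) vanish at $(L(x)_+,S(x))$, so this pair is a minimizer. Its distance from $\hat X$ is at least $p^{-C}\theta$, by (14). ∎

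**Proof of Corollary 6.** Consider

$$\begin{pmatrix}1&x&y\\x&y&2\\y&2&2x\end{pmatrix}\succeq0 .$$

The principal minors give $x^2\le y$, $y^2\le2x$ and $xy\ge2$. These force $x=2^{1/3}$ and $y=x^2$, and this point is feasible. Apply Theorem 1 in the variables $(x/2,y/2)$. The unique minimizer has an entry that is a nonzero rational multiple of $2^{1/3}$.

The algebraic numbers all of whose conjugates are real form a field. If a symmetric matrix has entries in this field, so do its eigenvalues, because each conjugate of an eigenvalue is an eigenvalue of a real symmetric matrix. Its spectral projectors are polynomials in the matrix over the same field. The permitted operations therefore never leave this field, and it does not contain $2^{1/3}$. ∎
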